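# Taking Turns Finds the Optimum: Separating Best-Response Dynamics from Simultaneous Gradient Ascent in Markov Potential Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In Markov potential games, simultaneous gradient ascent (SGA) and unilateral best-response (BR) dynamics have the same known welfare guarantee at convergence, although experiments suggest that taking turns leads to better equilibria. We prove that the two dynamics can be as far apart as the best and the worst equilibrium. The setting is a Markov game in which agents on a network benefit from agreeing on one of $m$ conventions, starting from a small random initialization. On every connected network, BR with sufficiently long turns converges to a globally optimal policy. On a broad family of networks, SGA with a small constant learning rate never raises the coordinated share of the links much above $1/m$, the share achieved by random play. With state transitions, the resulting welfare ratio can be exponentially small in the number of states. The proof rests on a saddle-avoidance theorem for all pairwise potential games, with a time bound that is independent of the number of agents and needs no injected noise.

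## 1 INTRODUCTION

Cooperative multi-agent learning is commonly modeled by *Markov potential games* (MPGs), which include all Markov games with a shared reward. Policy gradient methods are known to approach Nash policies in these games (Zhang et al., 2022). However, the Nash policies of one game can differ greatly in welfare, so the quality of cooperation depends on which of them the dynamics selects.

Chen et al. (2026) compared Simultaneous Gradient Ascent (SGA) with unilateral Best-Response (BR) dynamics, in which one agent at a time takes $K$ gradient steps. In their experiments BR usually cooperated better, and in their matrix game the advantage grew with $K$. Their welfare guarantee at convergence applies to every Nash policy and therefore cannot explain this. They left open whether some condition on the game makes BR provably superior.

This paper gives such a condition and shows that the advantage can be as large as possible. When agents take turns, the first mover sets a precedent that spreads through the network. When they learn together, closely tied agents settle on conventions of their own before any global preference has formed. The main difficulty is to show that this disagreement lasts forever, even when every agent interacts with every other agent.

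Table 1: Coordinated share of the link weight on the networks of Example 1, in the stateless game. The three dynamics use the same initialization and learning rate.

| Best Nash policy | BR, large $K$ | Round-robin BR, $K=1$ | SGA | Any Nash policy |
|---|---|---|---|---|
| $1$ | $\to 1$ | $\le 1/m+\epsilon$ | $\le 1/m+\epsilon$ | $\ge 1/m$ |

Our contributions, each of which covers both policy gradient (PG) and natural policy gradient (NPG), are as follows.

1) Section 5.1 proves that maximum-gain BR converges to a global optimum in every Markov coordination game on a connected network. So does round-robin BR in a suitable order. One turn per agent already gives near-perfect coordination.

2) Section 5.2 proves that, in every pairwise potential game, the SGA flow leaves all saddles with a positive fraction of unstable directions in time independent of the number of agents.

3) Section 5.3 uses this to bound the coordination of SGA at *all* iterations by $1/m+\epsilon$, on expander networks in which each agent also has one close partner.

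4) Section 6 combines these results into a separation that is tight in stateless games and exponential in the number of states otherwise.

## 2 RELATED WORK

**BR versus SGA.** Chen et al. (2026) extend the smoothness framework of Roughgarden (2015) to MPGs and obtain the same guarantee at convergence for both dynamics. Ashkenazi-Golan et al. (2025) compare simultaneous best responses with softmax PG in simulations of random games, where PG reaches slightly higher payoffs. Panageas & Piliouras (2016) and Sakos et al. (2024) evaluate gradient dynamics through their regions of attraction in small or highly structured games. We know of no earlier result that proves global optimality of unilateral BR on a class of games where SGA can be held to the price of anarchy.

**Coordination on networks.** Cohesive groups are known to block the spread of a convention under pure best responses (Morris, 2000; Häggström, 2002), and we use the same blocking mechanism. Hutchcroft et al. (2026) relate the efficiency of coordination with a bounded communication radius to the geometry of the network. Locality arguments of that kind constrain SGA for a bounded time. Our bound holds for unbounded time, including on networks of diameter one.

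**Saddle avoidance.** Replicator dynamics avoids unstable equilibria asymptotically (Kleinberg et al., 2009; Panageas & Piliouras, 2016), as do general first-order methods (Lee et al., 2019). These results give no rate. Gradient descent can need exponential time to escape saddles (Du et al., 2017), and the standard remedy is to add noise (Jin et al., 2017). We instead use the fact that replicator dynamics preserves volume in logit coordinates (Eshel & Akin, 1983). The idea of comparing an exponential volume estimate with the polynomial volume available to the logits appears in Cheung & Piliouras (2020). Our addition is a covering argument that turns this comparison into a saddle-avoidance bound independent of the dimension.

## 3 PRELIMINARIES

We consider $N\ge2$ agents with a common action set $\{1,\dots,m\}$, $m\ge2$, and a finite state space $\mathcal S$. The agents share a nonnegative reward $r$. The discount factor is $\gamma\in[0,1)$, and the initial distribution $\mu$ satisfies $\mu_{\min}:=\min_s\mu(s)>0$. A product policy $\pi$ has value $V_\pi$, action value $Q_\pi$, and unnormalized discounted visitation measure $d_\pi$. Thus $d_\pi(s)\ge\mu_{\min}$ and $\sum_sd_\pi(s)=1/(1-\gamma)$. The game is an MPG with total potential $V_\pi(\mu)$.

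A *network* is a nonzero symmetric matrix $W=(w_{ij})$ with nonnegative entries, zero diagonal, and row sums at most one. Put
$$f(a)=\sum_{i<j}w_{ij}\mathbf 1[a^i=a^j],\qquad f^*=\sum_{i<j}w_{ij}.$$

**Definition 1 (Markov coordination game).** The game is a *Markov coordination game* on $W$ with parameter $\sigma\in(0,1]$ if, for every product policy $\pi$ and state $s$,
$$Q_\pi(s,a)=c_\pi(s)+\psi_\pi(s)f(a),\qquad \sigma\le\psi_\pi(s)\le1. \tag{1}$$
The *coordination level* of $\pi$ at $s$ is $F_\pi(s)=\mathbb E_{a\sim\pi(s)}[f(a)]/f^*$.

The affine form in (1) holds whenever rewards and transition probabilities are affine in $f(a)$. The lower bound on $\psi_\pi$ says that coordination is always beneficial, and the upper bound is a normalization. With one state, $\gamma=0$ and $r=f$, we obtain the classical network coordination game.

**Proposition 1 (Proof in Appendix A.1).** *A policy with $F_\pi\equiv1$ is optimal. Every Nash policy has $F_\pi(s)\ge1/m$ at every state.*

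**Definition 2 (Connected and ordered networks).** For $\kappa>0$, a network is *$\kappa$-connected* if the links of weight at least $\kappa$ connect all agents. It is *$\kappa$-ordered* if every agent $i>1$ has such a link to some $j<i$.

Numbering the agents by breadth-first search makes any $\kappa$-connected network $\kappa$-ordered.

## 4 DYNAMICS IN MARKOV COORDINATION GAMES

Policies are tabular softmax and gradients are exact. All initial logits are independent and uniform on $[-\delta,\delta]$, where $0<\delta\le1/4$.

Fix a state $s$. Let $\theta_i\in\mathbb R^m$ be agent $i$'s logits there, and write
$$x_i=\operatorname{softmax}(\theta_i),\qquad q_i=\sum_jw_{ij}x_j,\qquad D(x)=\operatorname{diag}(x)-xx^\top .$$
Let $\Pi$ be the orthogonal projection onto vectors with zero sum. By (1) and the policy gradient formulas (Agarwal et al., 2021), one step with learning rate $\eta$ is
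$$\theta_i\leftarrow\theta_i+\alpha D(x_i)q_i,\qquad \alpha=\eta\, d_\pi(s)\psi_\pi(s),\tag{PG}$$
$$\theta_i\leftarrow\theta_i+\alpha\,\Pi q_i,\qquad \alpha=\eta\,\psi_\pi(s).\tag{NPG}$$
We assume $0<\eta\le1-\gamma$, so the effective rate satisfies $\eta\sigma\mu_{\min}\le\alpha\le\eta/(1-\gamma)\le1$.

**Simultaneous gradient ascent.** Every agent takes one step, at all states, in each iteration.

**Unilateral best response.** As in Chen et al. (2026), a *turn* consists of $K$ steps by one agent while the others stay fixed. *Maximum gain* gives the turn to an agent whose $K$ steps would increase $V_\pi(\mu)$ the most. *Round robin* cycles through $1,\dots,N$.

## 5 CONVERGENCE ANALYSIS

### 5.1 Convergence of BR to the Optimum

**Theorem 1 (Proof in Appendix A.2).** *Consider a Markov coordination game on a $\kappa$-connected network, with $\delta\le\sigma\kappa/100$ and $\epsilon\in(0,1)$. Run PG- or NPG-based BR with maximum gain, or with round robin if the network is $\kappa$-ordered. For almost every initialization there is $K_0$ such that, for all $K\ge K_0$:*

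*(a) from the end of the $N$-th turn onward, $F_\pi(s)\ge1-\epsilon$ at every state;*

*(b) the policies converge to a deterministic optimal policy.*

*For round robin, with probability at least $1-\epsilon$, one can use a value of $K_0$ that depends only on $m,|\mathcal S|,\kappa,\sigma,\mu_{\min},\eta,\delta,\epsilon$.*

The first mover commits to whichever convention the initial noise favors. After that, an agent linked to the committed group has much more to gain than an agent who sees only noise. The committed group therefore grows one agent at a time, as in Prim's algorithm, and no second convention is ever started.

### 5.2 Saddle Avoidance of SGA in Dimension-Free Time

By symmetry, SGA keeps the conventions almost equally popular for any fixed time when $N$ is large. This alone says nothing about its limit. If many agents stayed undecided near a saddle for a time growing with $N$, a tiny global imbalance could later sway them all. We now rule out such delays, for arbitrary pairwise payoffs.

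A *pairwise potential game* is a stateless game with potential
$$\Phi(x)=\sum_{i<j}x_i^\top H_{ij}x_j=\tfrac12x^\top Hx,$$
where $H_{ji}=H_{ij}^\top$, $H_{ii}=0$, and $\sum_j\max_{a,b}|H_{ij}(a,b)|\le1$ for each $i$. With $q=Hx$, the *PG flow* is $\dot\theta_i=D(x_i)q_i$ and the *NPG flow* is $\dot\theta_i=\Pi q_i$.

**Theorem 2 (Proof in Appendix A.3).** *There is an absolute constant $p$ with the following property. Consider either flow in a pairwise potential game, initialized as in Section 4. Let $\epsilon\in(0,1/2]$ and*
$$T\ge\big(m\log(1/\delta)/\epsilon\big)^p .$$
*With probability at least $1-T^{-N}$, for all $t\in[0,T]$ outside a set of measure at most $\epsilon T$, we have $\|\nabla_\theta\Phi\|^2\le\epsilon N$, and $\nabla^2_\theta\Phi$ has at most $\epsilon N$ eigenvalues greater than $\epsilon$.*

The time bound depends on neither the number of agents nor the degrees of the network. Taking $\epsilon<1/N$ also shows that both flows reach approximate second-order stationary points in time polynomial in $N$.

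### 5.3 Suboptimality of SGA at All Iterations

Let $c=c(m)\in(0,1/32]$ be the constant fixed in Appendix A.4.

**Definition 3 (Two-tier network).** For $w\in(0,1/4]$, a *$(w,\lambda)$-two-tier network* has the form
$$W=w\Gamma+\tfrac12J+B,$$
where the three matrices are symmetric and nonnegative with zero diagonal, and:

- $\Gamma$ is the adjacency matrix of a perfect matching, which gives each agent a *partner*;
- $J$ has unit row sums, and its eigenvalues on $\mathbf 1^\perp$ lie in $[-\lambda,\lambda]$;
- $B$ is arbitrary with row sums at most $cw$.

The partner links carry at most a $2w$ share of the total weight. For small $w$, almost all of the reward comes from the many weak links in $J$.

**Theorem 3 (Proof in Appendix A.4).** *Fix $m$, $|\mathcal S|$, $w$ and $\delta$. There are $\eta_0=\eta_0(m,w,\delta)>0$ and*
$$\lambda_0=c'(m,w)\,\big(\log(1/\delta)\big)^{-p/2}>0$$
*such that the following holds in every Markov coordination game on a $(w,\lambda_0)$-two-tier network. With probability $1-o(1)$ as $N\to\infty$, the iterates $\pi_k$ of PG- or NPG-based SGA with $\eta\le(1-\gamma)\eta_0$ satisfy*
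$$\sup_{k\ge0}\ \max_s\ F_{\pi_k}(s)\le\frac1m+3w. \tag{2}$$
*If transitions do not depend on actions, the same holds for round-robin BR in any order, provided $K\eta\le(1-\gamma)\eta_0$.*

The supremum in (2) is taken at fixed $N$, so no amount of further training helps. The proof uses Theorem 2 to show that nearly all partners commit while the conventions are still equally popular. Expansion then prevents the remaining agents from starting a cascade.

## 6 THE WELFARE GAP

Theorems 1 and 3 apply together in the following examples, with $N$ even.

**Example 1 (Everyone interacts).** Let $J_{ij}=1/(N-1)$ for $i\ne j$. Let $B$ give weight $cw/2$ to each link of the cycle $1,2,\dots,N$, and let $\Gamma$ be any perfect matching. This network is $\kappa$-ordered with $\kappa=cw/2$, and $\lambda=1/(N-1)$. Both theorems apply for every fixed $\delta\le\sigma\kappa/100$ and all large $N$.

**Example 2 (Almost every regular network).** Let $B=0$, let $\Gamma$ be any perfect matching, and let $J$ be the normalized adjacency matrix of a random $\Delta$-regular graph. With probability $1-o(1)$ we may take $\lambda=3/\sqrt\Delta$ (Friedman, 2008). For large $\Delta$ the network is then $\kappa$-connected with $\kappa=1/(2\Delta)$. For $\delta=\sigma/(200\Delta)$, the threshold $\lambda_0$ decreases only polylogarithmically in $\Delta$. Both theorems therefore apply once $\Delta$ is a large constant.

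**Corollary 1 (Proof in Appendix A.5).** *Fix $m\ge2$, $n\ge1$ and $\epsilon>0$. There are Markov coordination games with $n$ states and $N\to\infty$ agents such that the following holds for both PG and NPG, for every sufficiently small $\delta$, and then every sufficiently small $\eta$. Neither threshold depends on $N$.*

*(a) Almost surely, maximum-gain and round-robin BR converge to an optimal policy for all sufficiently large $K$.*

*(b) With probability $1-o(1)$, every iterate of SGA satisfies*
$$V_{\pi_k}(1)\le(1/m+\epsilon)^n\,\max_\pi V_\pi(1),$$
*where $1$ denotes the first state.*

For $n=1$ these are classical network coordination games. By Proposition 1, no dynamics that converges to a Nash policy can end below $1/m$ of the optimum there, so the gap is tight. In the same games, round robin with $K=1$ fails and round robin with a large constant $K$ succeeds. Alternation alone therefore does not produce the advantage: the turns must be long enough for an agent to commit.

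## 7 CONCLUSION

We identified a class of MPGs in which unilateral BR attains the global optimum while SGA can be held to the worst level that any equilibrium allows. This provides conditions in favor of BR of the kind sought by Chen et al. (2026), and shows that the inner-loop length can decide which equilibrium is selected.

The results assume exact gradients, a near-uniform initialization and, for SGA, a small learning rate. For maximum gain, our $K_0$ may grow with $N$. We do not claim that BR is better in every game. It remains open to locate the critical value of $K\eta$ and to treat sampled gradients.

## A Proofs

We write $|\cdot|$ for the Euclidean norm and use $0\preceq D(x)\preceq \mathrm{Id}$. Both updates preserve the sum of an agent's logits, so we center the logits to have zero sum.

### A.1 Proof of Proposition 1

If $F_\pi\equiv1$, then by (1) the policy maximizes its own $Q_\pi(s,\cdot)$ over joint actions at every state. It is therefore optimal.

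If $\pi$ is Nash, then each $x_i$ maximizes $\langle\cdot,q_i\rangle$ at every state, because $\mu$ has full support. Hence $\langle x_i,q_i\rangle\ge\frac1m\sum_jw_{ij}$. Summing over $i$ gives the claim. □

### A.2 Proof of Theorem 1

Say that $q\in[0,1]^m$ *favors $\ell$ by $g$* if $q_\ell\ge q_a+g$ for all $a\ne\ell$.

**Lemma 1.** *For each $m$ and $g>0$ there is a nonincreasing function $\omega$, tending to zero at infinity, with the following property. Start from centered logits in $[-1,1]^m$. Take PG or NPG steps with rates $\alpha_k\in(0,1]$ and vectors $q^{(k)}$ that all favor $\ell$ by $g$. Then $1-x_\ell\le\omega(\sum_k\alpha_k)$. Moreover, a step from $x$ increases $\langle x,q^{(k)}\rangle$ by at least $\alpha_kg^2x_\ell^2(1-x_\ell)^2/e$.*

*Proof.* Let $A_a=q_a-\langle x,q\rangle$, so $A_\ell\ge g(1-x_\ell)$. Up to a common shift, a step changes $\theta_a$ by $\Delta_a=\alpha x_aA_a$ for PG and by $\Delta_a=\alpha A_a$ for NPG. The increase in $\langle x,q\rangle$ is
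$$\frac{\sum_ax_aA_a(e^{\Delta_a}-1)}{\sum_ax_ae^{\Delta_a}}.$$
Every term in the numerator is nonnegative, and the denominator is at most $e$. Keeping the term $a=\ell$ proves the last assertion.

For NPG, each step increases $\theta_\ell-\theta_a$ by at least $\alpha g$, which gives $\omega$.

For PG, put $z_a=e^{-\theta_a}$ and $Z=\sum_ae^{\theta_a}$, so that $z_ax_a=1/Z$. Let $\phi$ be the sum of $\alpha/Z$ over the steps taken. Since $0\le\Delta_\ell\le1$, each step decreases $z_\ell$ by at least $z_\ell\Delta_\ell/2$. Thus $z_\ell\le e$, and the sum of $z_\ell\Delta_\ell$ over all steps is at most $2e$. For $a\ne\ell$, the increment of $z_a$ is at least
$$-z_a\Delta_a=-\alpha A_a/Z\ge\alpha g/Z-z_\ell\Delta_\ell .$$
Hence $z_a\ge g\phi-2e$. Once $g\phi>2e$, this gives
$$1-x_\ell\le\sum_{a\ne\ell}z_\ell/z_a\le\frac{me}{g\phi-2e}.$$

Each increment of each $z_a$ is also at most $2z_a|\Delta_a|\le2\alpha/Z$, so $z_a\le e+2\phi$. Centering gives $e^{\theta_a}=\prod_{b\ne a}z_b$, and therefore $Z\le m(e+2\phi)^{m-1}$. It follows that $\sum_k\alpha_k\le m\phi(e+2\phi)^{m-1}$. So $\phi\to\infty$ uniformly as $\sum_k\alpha_k\to\infty$. □

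**Parameters.** Let $g$ be the minimum of $\sigma\kappa/10$ and the initial gaps between the two largest entries of $q_i$, over all states and agents. For round robin, include only agent 1.

Suppose $w_{ij}\ge\kappa$ and $a\ne b$. At initialization, the derivative of $q_{i,a}-q_{i,b}$ in the uncentered logit $\theta_{j,a}$ is
$$w_{ij}x_{j,a}(1-x_{j,a}+x_{j,b})\ge\kappa/(4m).$$
Conditioning on all other logits gives $\Pr(|q_{i,a}-q_{i,b}|\le y)\le4my/(\kappa\delta)$. Thus $g>0$ almost surely. For round robin, a union bound gives a lower bound on $g$ that is independent of $N$ and holds with probability at least $1-\epsilon$.

Put $\zeta=\min\{\epsilon/2,\sigma\kappa/100\}$, and choose $K_0$ with $\omega(K_0\eta\sigma\mu_{\min})\le\zeta$.

**The invariant.** Let $\ell=\ell(s)$ be the action initially favored by the first mover at $s$. Call an agent *committed* once it has completed a turn. We prove by induction that every step uses a vector favoring $\ell(s)$ by $g$. By Lemma 1, committed agents then have $x_{i,\ell}\ge1-\zeta$ at all states. The claim holds in the first turn by the choice of $g$.

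Let $c_i$ be the total weight from $i$ to committed agents. An uncommitted agent's probabilities differ from one another by at most $3\delta$, and each is at most $0.52$. Therefore, at every state,
$$q_{i,\ell}-q_{i,a}\ge0.9c_i-3\delta\quad(a\ne\ell),\qquad \max_aq_{i,a}-\min_aq_{i,a}\le c_i+3\delta. \tag{3}$$
Call $i$ *attached* if $c_i\ge\sigma\kappa/5$. An attached agent stays attached, and by (3) its vector favors $\ell$ by $g$.

It suffices to show that turns $2,\dots,N$ go to attached, uncommitted agents. Indeed, by symmetry of $W$ the first mover is then attached after the second turn, and before that turn its vector is unchanged. For round robin the required property is immediate from the ordering.

For maximum gain, suppose agent $i$ changes its policy from $x_i$ to $x_i'$. The performance difference lemma (Kakade & Langford, 2002) gives
$$(1-\gamma)\big(V_{\pi'}(\mu)-V_\pi(\mu)\big)=\sum_s(1-\gamma)d_{\pi'}(s)\,\psi_\pi(s)\,\langle x_i'(s)-x_i(s),q_i(s)\rangle . \tag{4}$$
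While some agent is uncommitted, connectivity provides an uncommitted $i$ with $c_i\ge\kappa$. By (3) and Lemma 1, its turn would make each inner product in (4) at least $0.48\cdot0.87\kappa-\zeta\ge0.4\kappa$. So (4) would be at least $0.4\sigma\kappa$.

For a committed agent, (4) is at most $\zeta$. For an unattached agent, it is at most $0.23\sigma\kappa$ by (3). The selected agent is therefore attached and uncommitted, which completes the induction.

After $N$ turns, $F_\pi(s)\ge(1-\zeta)^2\ge1-\epsilon$. This proves (a).

**Convergence.** Every agent has infinitely many turns. For round robin this is clear. Under maximum gain, an agent with finitely many turns would eventually have a fixed interior policy. By Lemma 1 and (4), its available gain would stay above a positive constant, and $V_\pi(\mu)$ would grow without bound. Lemma 1 now gives $x_{i,\ell(s)}\to1$ for all $i$ and $s$. Proposition 1 proves (b). □

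### A.3 Proof of Theorem 2

In this proof, $C$, $O(\cdot)$ and $\lesssim$ stand for factors bounded by a fixed power of $m$. Put
$$L=\log(T/\delta),\qquad R=mL/\epsilon,\qquad \tau=R^{p_1},\qquad\nu=R^{-p_2}.$$
Choose the absolute constants $p_1$, $p_2$ and $p$ large, in that order, so that
$$\tau\ge CL/\epsilon^2,\qquad C\tau^3\sqrt\nu\le\epsilon,\qquad T\ge C\tau/(\epsilon\nu^4). \tag{5}$$
The last inequality can be arranged because $R\le2T^{1/p}\log T$ and $T\ge5^p$. In particular, $\log(1/\nu)\le L$.

Let $v_i=D(x_i)q_i=\nabla_{\theta_i}\Phi$, and let $D$ be block diagonal with blocks $D(x_i)$. We have $\|H\|\le m$, and the range of $\Phi$ has length at most $N$. Each logit moves at speed at most 2. For both flows,
$$|v|^2\le\dot\Phi,\qquad|\dot x|^2\le\dot\Phi,\qquad|\dot v|\lesssim|\dot x|. \tag{6}$$
Direct differentiation gives
$$\nabla^2_\theta\Phi=DHD+\operatorname{blockdiag}_i\big(\operatorname{diag}(v_i)-v_ix_i^\top-x_iv_i^\top\big). \tag{7}$$

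**Step 1: the law of the logits cannot concentrate.** On the space of centered logits, the initial density is at most $\delta^{-(m-1)N}$. The NPG flow has zero divergence, because $q_i$ does not depend on $\theta_i$.

For PG, let $Z_i=\sum_ae^{\theta_{i,a}}\ge m$. The divergence is the trace of (7), namely
$$-2\sum_i\langle x_i,v_i\rangle=-2\frac{d}{dt}\sum_i\log Z_i .$$
By Liouville's formula, the density along a trajectory is multiplied by $\prod_i(Z_i(t)/Z_i(0))^2$. Moreover $\frac d{dt}e^{-\theta_{i,a}}\le2/Z_i\le1$, so centering gives $Z_i(t)\le m(2+t)^{m-1}$.

For both flows, the density of $\theta(t)$ is therefore at most $e^{CLN}$ for all $t\le T$.

**Step 2: quiet points have few descriptions.** Call a point *quiet* if the trajectory started there satisfies
$$\dot\Phi(0)\le\nu^4N\qquad\text{and}\qquad\Phi(\tau)-\Phi(0)\le\nu^4N.$$
Since $\Phi$ is monotone and bounded, the non-quiet times along any trajectory have measure $O(\tau/\nu^4)\le\epsilon T/2$.

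Call a point *bad* if it is quiet, its logits lie in $[-3T,3T]$, and (7) has more than $\epsilon N$ eigenvalues above $\epsilon$. We will bound the volume of the bad set.

For the trajectory from a quiet point, (6) and Cauchy–Schwarz give
$$\sum_i\sup_{t\le\tau}\big(|x_i(t)-x_i(0)|^2+|v_i(t)|^2\big)\lesssim\tau\nu^4N .$$
So outside a set $X$ of at most $C\tau\nu^2N\le\nu N$ agents, both $|x_i(t)-x_i(0)|$ and $|v_i(t)|$ are at most $\nu$ throughout $[0,\tau]$.

The agents in $X$ may move substantially, but their paths are analytic. Indeed, $\dot x=D^2Hx$ or $\dot x=DHx$. Each coordinate of this polynomial field is $O(1)$ on the complex polydisc $\|x\|_\infty\le2$. By Cauchy's existence theorem, $x(t)$ extends holomorphically, within that polydisc, to a disc of radius $1/C$ around every real time.

Split $[0,\tau]$ into $O(\tau)$ intervals of length at most half that radius. On each interval, truncate the Taylor series of $x_i$ at degree $O(\tau)$. Scaled by the radius, its coefficients are bounded by 2, and we round them to precision $e^{-2\tau}$. This gives a fixed family of $e^{C\tau^3}$ paths that approximates every possible $x_i(\cdot)$ within $e^{-\tau}$.

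A *record* consists of a set $X$ with $|X|\le\nu N$, one path from this family for each $i\in X$, and one point $\hat x_i$ from a fixed $\nu$-net of the simplex for each $i\notin X$. A point *fits* the record if its trajectory satisfies the following throughout $[0,\tau]$:

- for $i\in X$, $x_i(t)$ is within $e^{-\tau}$ of the recorded path;
- for $i\notin X$, $|x_i(t)-\hat x_i|\le2\nu$ and $|v_i(t)|\le\nu$.

Every quiet point fits a record. By (5), the number of records is at most
$$2^N(C/\nu)^{mN}e^{C\tau^3\nu N}\le e^{CLN}.$$

**Step 3: the bad points fitting one record form a thin set.** Fix a record and a bad point $\theta^*$ that fits it. Let $I$ be the complement of $X$. In this step, $D$ is evaluated at $\theta^*$, and both $D$ and $H$ are restricted to the blocks in $I$.

Take the span of the eigenvectors of $\nabla^2_\theta\Phi(\theta^*)$ with eigenvalue above $\epsilon$, and intersect it with the vectors supported on $I$. The result is a subspace $E$ of centered logits with
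$$\dim E>\epsilon N-m\nu N\ge\epsilon N/2.$$
By (7) and $|v_i|\le\nu$ on $I$,
$$\langle y,DHDy\rangle\ge(\epsilon/2)|y|^2\qquad(y\in E). \tag{8}$$

Let $\theta$ and $\tilde\theta$ be bad points fitting the record, with $\theta-\tilde\theta\in E$. Let $y(t)$ be the restriction of $\theta(t)-\tilde\theta(t)$ to $I$.

For $i\in I$, the softmax of any point on the segment from $\theta_i(t)$ to $\tilde\theta_i(t)$ is within $O(\nu)$ of $x_i^*$. To see this, note that it is a normalized weighted geometric mean of $x_i(t)$ and $\tilde x_i(t)$. Before normalization, each coordinate lies between the corresponding coordinates of those two vectors. Integrating along the segment therefore gives
$$x_i-\tilde x_i=D(x_i^*)y_i+O(\nu|y_i|),\qquad \big(D(x_i)-D(\tilde x_i)\big)\tilde q_i=O(\nu|y_i|).$$
The second estimate holds because the relevant Jacobian has the form of a diagonal block in (7), with $v=O(\nu)$. For $i\in X$, we have $|x_i-\tilde x_i|\le2e^{-\tau}$.

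Hence, up to an error $O(\nu|y|+e^{-\tau}\sqrt N)$, we have $\dot y=DHDy$ for PG and $\dot y=\Pi HDy$ for NPG. Define
$$(z,S)=(y,\ DHD)\ \text{ for PG},\qquad (z,S)=(D^{1/2}y,\ D^{1/2}HD^{1/2})\ \text{ for NPG}.$$
In both cases $S$ is symmetric, $\|S\|\le m$, and $|z|\le|y|$. The error $\xi=\dot z-Sz$ satisfies
$$|\xi|\lesssim\nu|y|+e^{-\tau}\sqrt N,\qquad\text{and}\qquad|\dot y|\lesssim|z|+\nu|y|+e^{-\tau}\sqrt N. \tag{9}$$
By (8), $\langle z(0),Sz(0)\rangle\ge(\epsilon/2)|y(0)|^2$. In particular, $|y(0)|\lesssim\epsilon^{-1/2}|z(0)|$.

We claim that
$$|z(0)|<e^{-\epsilon\tau/8}\sqrt N. \tag{10}$$
Suppose not. Then $e^{-\tau}\sqrt N\le\nu|z(0)|$, and (9) gives $|\xi(0)|\le\frac12\sqrt\nu|z(0)|$. Let $[0,t_1]\subseteq[0,\tau]$ be the maximal interval on which $|\xi|\le\sqrt\nu|z|$.

On this interval, the Rayleigh quotient $\rho=\langle z,Sz\rangle/|z|^2$ satisfies
$$\dot\rho=\frac{2|Sz-\rho z|^2+2\langle Sz-\rho z,\xi\rangle}{|z|^2}\ge-4m\sqrt\nu .$$
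Since $\rho(0)\ge\epsilon/2$, (5) gives $\rho\ge\epsilon/3$, and so
$$\frac d{dt}\log|z|\ge\rho-\sqrt\nu\ge\epsilon/4.$$
In particular, $|z|$ is increasing. Grönwall's inequality applied to (9) gives $|y(t)|\lesssim\tau|z(t)|$. Hence $|\xi|\le C\nu\tau|z|\le\frac12\sqrt\nu|z|$ on $[0,t_1]$, which forces $t_1=\tau$.

It follows that $|z(\tau)|\ge e^{\epsilon\tau/8}\sqrt N$. But all logits remain $O(T)$ during the window, so $|z(\tau)|\lesssim T\sqrt N$. This contradicts (5) and proves (10).

**Step 4: volume.** By (10), the bad points fitting one record meet each translate of $E$ in a set of diameter at most $C\epsilon^{-1/2}e^{-\epsilon\tau/8}\sqrt N$. Their projection onto $E^\perp$ lies in a ball of radius $CT\sqrt N$.

A $k$-dimensional ball of radius $b\sqrt N$ has volume at most $(2\pi eb^2N/k)^{k/2}\le(5b)^ke^N$. By Fubini's theorem, these points therefore have volume at most $\exp(CLN-\epsilon^2\tau N/16)$.

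Summing over records and using Step 1 and (5), for each $t\le T$,
$$\Pr(\theta(t)\text{ is bad})\le\exp(CLN-\epsilon^2\tau N/16)\le T^{-2N}.$$
By Markov's inequality, the bad times in $[0,T]$ have measure at most $\epsilon T/2$, except with probability $(2/\epsilon)T^{-2N}\le T^{-N}$. At a quiet time in $[0,T]$ that is not bad, both conclusions of the theorem hold. □

### A.4 Proof of Theorem 3

**Constants.** For probability vectors $x,y$, let $\chi(x,y)=|D(x)y|+|D(y)x|$. Suppose $\chi(x,y)=0$ and $\langle x,y\rangle>0$. Then each vector equals the positive constant $\langle x,y\rangle$ on the support of the other. So both are uniform on one set, of some size $k$, and $\langle x,y\rangle=1/k\ge1/m$. If $k\ge2$, take distinct $a,b$ in this set and put $\xi=(e_a-e_b)/2$. Then $\langle D(x)\xi,D(y)\xi\rangle=1/(2k^2)$.

By compactness, there is $c_1=c_1(m)>0$ such that, whenever $\langle x,y\rangle\ge1/(2m)$ and $\chi(x,y)\le c_1$, we have $\langle x,y\rangle>1/(2m)$ and one of the following holds:

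- **(i)** $x_\ell,y_\ell\ge0.9$ for some $\ell$;
- **(ii)** $\langle D(x)\xi,D(y)\xi\rangle\ge1/(4m^2)$ for some $\xi$ with $|\xi|^2=1/2$.

Set $c=\min\{c_1^2/10,\ c_1/6,\ 1/(8m^2)\}$ and
$$\beta=cw,\qquad\epsilon=\frac{w^2\beta^3}{2000},\qquad T=\Big(\frac{m\log(1/\delta)}{\epsilon}\Big)^p,\qquad\lambda_0=\Big(\frac{\beta^3}{100T}\Big)^{1/2}\le\frac\beta{10}.$$

Fix a state. Steps 1–3 concern the flow with $H=W\otimes\mathrm{Id}$, started from the initial logits at that state. Let $u$ be the uniform vector, let $\bar x=\frac1N\sum_ix_i$, and let $i'$ be the partner of $i$. Write
$$q_i=wx_{i'}+h_i+\tfrac12u,\qquad h_i=\sum_jB_{ij}x_j+\tfrac12b_i,\qquad b_i=\sum_jJ_{ij}(x_j-u).$$
The term $u/2$ does not affect the updates, and $|h_i|\le\beta+|b_i|/2$.

**Step 1: conventions stay balanced until time $T$.** The initial law and the flow are invariant under a common permutation of the actions. Hence $\mathbb E\bar x(t)=u$.

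The column sums of $W$ are at most one. So for two trajectories, $\sum_i|\theta_i-\tilde\theta_i|$ grows by a factor of at most $e^{Ct}$, where $C=C(m)$. Resampling one agent's initialization therefore changes $\bar x(t)$ by at most $Ce^{CT}/N$. The Efron–Stein inequality gives $\mathbb E|\bar x(t)-u|^2\le C^2e^{2CT}/N$.

Since $\bar x$ is Lipschitz in time, uniformly in $N$, a union bound over a finite grid shows that, with probability $1-o(1)$,
$$\sup_{t\le T}|\bar x(t)-u|\le\beta .$$
From now on, assume this event and the event of Theorem 2. The rest of the argument is deterministic.

**Step 2: most partners stay aligned.** Put $a_i=b_i-(\bar x-u)=\sum_jJ_{ij}(x_j-\bar x)$. The spectral bound on $J$ and (6) give
$$\sum_i\sup_{t\le T}|a_i(t)|^2\le2|a(0)|^2+2T\int_0^T|\dot a|^2\le2\lambda_0^2N+2T\lambda_0^2\int_0^T\dot\Phi\le3T\lambda_0^2N,$$
where we used $0\le\Phi\le N/2$.

Call a pair of partners *calm* if both have $|a_i|\le\beta$ throughout $[0,T]$. At most $6T\lambda_0^2N/\beta^2=0.06\beta N$ agents lie in pairs that are not calm. In a calm pair, $|b_i|\le2\beta$ and $|h_i|\le2\beta$.

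Let $x,y$ be the policies of a calm pair. Since $D^2\preceq D$, both flows satisfy
$$\frac d{dt}\langle x,y\rangle\ge\frac w2\chi(x,y)^2-4\beta .$$
When $\langle x,y\rangle=1/(2m)$, we have $\chi>c_1$, so this derivative is positive. Initially $\langle x,y\rangle\ge e^{-2\delta}/m>1/(2m)$. Hence $\langle x,y\rangle\ge1/(2m)$ throughout $[0,T]$.

**Step 3: most partners commit.** Choose $t_0\le T$ at which the conclusions of Theorem 2 hold. Call a calm pair *slow* if both members have $|v_i(t_0)|\le w\beta/4$. At most $32\epsilon N/(w\beta)^2=0.016\beta N$ agents lie in calm pairs that are not slow.

For a slow pair, $w|D(x)y|\le|v_i|+|h_i|\le3\beta$, and likewise with $x$ and $y$ exchanged. So $\chi\le6c\le c_1$, and (i) or (ii) holds at time $t_0$.

For each slow pair satisfying (ii), form the unit vector that equals its $\xi$ on both members and is zero elsewhere. These vectors are orthonormal. Evaluate (7) on any unit vector in their span:

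- the term $w\Gamma$ contributes at least $w/(2m^2)$;
- the term $B$ contributes at least $-\beta$;
- the term $J/2$ contributes at least $-\lambda_0/2$;
- the block-diagonal term contributes at least $-3w\beta/4$.

The total is at least $w/(2m^2)-3\beta\ge\beta>\epsilon$. By the Courant–Fischer theorem, there are at most $\epsilon N$ such pairs.

Now take a slow pair satisfying (i). Each member's vector $q_i$ favors $\ell$ by at least $0.8w-4\beta\ge0.6w$. Hence $v_{i,\ell}\ge\frac w2(1-x_{i,\ell})$, and slowness gives $1-x_{i,\ell}\le\beta/2$.

We have found a union of pairs $X_0$, with $|X_0|\le\beta N/10$, such that at time $t_0$ every $i\notin X_0$ satisfies
$$x_{i,\ell_i}\ge1-\beta/2,\qquad|b_i|\le2\beta,$$
for actions $\ell_i$ with $\ell_i=\ell_{i'}$.

**Step 4: transfer to the iterates.** In the norm $\max_i|\theta_i|$, the logit field is bounded and Lipschitz, with constants depending only on $m$. At the fixed state, SGA is an Euler scheme for this field. Its steps $\alpha_k\in[\eta\sigma\mu_{\min},\eta_0]$ are common to all agents. For any such sequence of steps, the error up to time $T$ is at most $C\eta_0e^{CT}$, and $\sum_k\alpha_k=\infty$.

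If transitions do not depend on actions, then $\alpha$ is constant at each state. One round of round robin is then an Euler step of length $K\alpha\le\eta_0$, with an additional error $O((K\alpha)^2)$. The same estimate follows, including within rounds.

Choose $\eta_0$ small enough that these errors, together with the motion over one step, change each $x_i$ by at most $\beta/2$. There is then an iteration $k_0$ such that $|\bar x-u|\le2\beta$ at all iterations up to $k_0$, and at iteration $k_0$,
$$x_{i,\ell_i}\ge1-\beta,\qquad|b_i|\le3\beta\qquad(i\notin X_0).$$

**Step 5: no cascade ever starts.** Starting from $X_0$, repeatedly add any pair with a member whose $J$-weight into the current set is at least $\beta$. We claim that the final set $X$ has $|X|<\beta N/4$.

Otherwise, let $Y$ be the first set in this process of size at least $\beta N/4$. For large $N$, $|Y|\le\beta N/2$. At least $|Y|/2$ of its agents were added, so at least $|Y|/4$ agents satisfy $(J\mathbf 1_Y)_i\ge\beta$. Therefore
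$$\frac{|Y|}4\cdot\frac{\beta^2}4\le\sum_i\Big((J\mathbf 1_Y)_i-\frac{|Y|}N\Big)^2\le\lambda_0^2|Y|,$$
which contradicts $\lambda_0\le\beta/10$.

Every $i\notin X$ has its partner outside $X$ and has $J$-weight less than $\beta$ into $X$. We show by induction that $x_{i,\ell_i}\ge1-\beta$ for all $i\notin X$ and all iterations $k\ge k_0$.

Suppose this holds at iteration $k$. Compared with iteration $k_0$, each policy outside $X$ has moved by at most $3\beta$, and each policy in $X$ by at most 2. For $i\notin X$, this gives $|b_i|\le8\beta$ and $|h_i|\le5\beta$. Hence, for $a\ne\ell_i$,
$$q_{i,\ell_i}-q_{i,a}\ge w(1-2\beta)-10\beta>0 .$$
The action $\ell_i$ thus has both the largest value and the largest probability. Under PG or NPG its logit receives the largest increment, so $x_{i,\ell_i}$ does not decrease. This completes the induction.

The same movement bounds give $|\bar x-u|\le6\beta$ at every iteration.

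**Step 6: the coordination level.** At every iteration,
$$\mathbb E f=\tfrac12\sum_{i,j}w_{ij}\langle x_i,x_j\rangle\le\frac N2(w+\beta)+\frac N4\big(|\bar x|^2+\lambda_0\big).$$
We have $f^*\ge N/4$ and $|\bar x|^2=1/m+|\bar x-u|^2$. Therefore
$$F\le\frac1m+36\beta^2+\lambda_0+2w+2\beta\le\frac1m+3w .$$
A union bound over the states finishes the proof. □

### A.5 Proof of Corollary 1

Use the networks of Example 1 with $w=\min\{1/4,\epsilon/3\}$. For $n=1$, take $r=f$ and $\gamma=0$, and apply Theorems 1 and 3.

For $n\ge2$, take states $1,\dots,n$, a uniform $\mu$, and any fixed $\gamma\in(0,1)$. From state $s$, move to $s^+=\min\{s+1,n\}$ with probability $f(a)/f^*$, and otherwise return to state 1. The reward is $(1-\gamma)f(a)$ in state $n$ and zero elsewhere. Then $Q_\pi$ has the form in (1), with
$$\psi_\pi(s)=(1-\gamma)\mathbf 1[s=n]+\gamma\big(V_\pi(s^+)-V_\pi(1)\big)/f^*\le1 .$$

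For large $N$, every joint action satisfies $f(a)\ge\frac N4(1/m-\lambda)\ge f^*/(4m)$. A trajectory from state 1 must visit $s^+$ before it earns a reward, so $V_\pi(1)\le\gamma V_\pi(s^+)$. Moving directly from $s^+$ to $n$ shows that $\gamma V_\pi(s^+)\ge(1-\gamma)(\gamma/(4m))^nf^*$. Together these give
$$\psi_\pi(s)\ge\sigma:=(1-\gamma)^2\big(\gamma/(4m)\big)^n .$$
This constant is independent of $N$, so Theorems 1 and 3 apply for every fixed $\delta\le\sigma\kappa/100$. Theorem 1 gives (a).

For (b), start from state 1. No reward is earned before time $n-1$, and from then on the optimal policy earns $(1-\gamma)f^*$ at each step. Under any policy, being in state $n$ requires that the previous $n-1$ transitions all advanced or stayed at $n$. By (2), under any iterate of SGA the expected reward at each time is therefore at most $(1/m+3w)^n(1-\gamma)f^*$. Summing the discounted rewards proves (b). □
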